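\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\m}{\boldsymbol{m}}
\newcommand{\h}{\boldsymbol{h}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sgn}{sgn}
\title{Mesh-independent tensor rank bounds for the micromagnetic stray field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much the stray field can raise the tensor rank of a magnetization $\m$ on the unit cube, without any smoothness assumption. If the components of $\m$ have Tucker rank at most $r$, the field has approximations of Tucker rank $R$ with $L^2$ error at most $39\sqrt{r/R}\,\|\m\|$, and so do its cell averages on every tensor grid. On the uniform grid with $n^3$ cells, the worst-case rank for the error $\epsilon\|\m\|$ has the exact order $r\log n\,\log(1+1/(\epsilon^2\log n))$, provided $\epsilon$ is small and $r,1/\epsilon\le n^{1/20}$. Magnetizations of unit length attain this order. For rank-one data, in both the canonical and the Tucker format, the worst-case error is asymptotic to $1/(\pi\sqrt R)$ for a diagonal and to $1/(4\sqrt R)$ for an off-diagonal entry of the demagnetizing tensor. In contrast, the Kronecker rank of the discrete operator at a fixed accuracy $\epsilon\le1/4$ in the spectral norm is unbounded. For large $n$ it lies between constant multiples of $\epsilon^{-2}(\log\log n)^2$ and $\epsilon^{-2}(\log\log n)^5$.
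\end{abstract}

\section{Introduction}
Micromagnetics describes a ferromagnetic body by a vector field of unit length \cite{brown}. The magnetostatic interaction couples all points of the body and usually dominates the cost of a simulation. Tensor grid methods reduce this cost by storing the magnetization in a low-rank format and applying a separable approximation of the integral operator \cite{exl12,source,exl25}. Recent experiments support the compressibility of micromagnetic states \cite{valet}. Such methods remain efficient only if the field of a low-rank magnetization can be recompressed to low rank.

Exl, Abert, Mauser, Schrefl, Stimming and Suess \cite{source} prove exponential convergence of a Kronecker product approximation of the potential operator on a fixed grid. They point out that their estimate is not uniform in the mesh size, and they observe a logarithmic growth of the Tucker ranks of a computed stray field. The general estimates known to us contain such a logarithm as well. Exponential sums \cite{BH,HK} and Zolotarev numbers \cite{BT,ST} give ranks $\mathcal O(r\log n\log(1/\epsilon))$ for discrete Poisson problems with data of rank $r$, $n$ points per direction and accuracy $\epsilon$. The mesh-free estimates of Dahmen, DeVore, Grasedyck and S\"uli \cite{DDGS} use excess regularity of the data. This leaves a basic question: \emph{if only the rank of the magnetization is known, how large can the rank of its stray field be, and does it stay bounded under mesh refinement?}

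Let $\Omega=(0,1)^3$ and let $\m\in L^2(\Omega)^3$ be extended by zero. The \emph{stray field} is $\h=-\nabla\phi\in L^2(\R^3)^3$, where $\Delta\phi=\nabla\cdot\m$ in $\R^3$. With the unitary Fourier transform,
\begin{align}\label{field}
h_p=-\sum_{q=1}^3N_{pq}m_q,\qquad \widehat{N_{pq}u}=\sigma_{pq}\widehat u,\qquad \sigma_{pq}(\xi)=\frac{\xi_p\xi_q}{|\xi|^2}.
\end{align}
The operators $N_{pq}$ form the \emph{demagnetizing tensor}. Unlike the potential operator they have order zero, so fine scales are not damped. We measure all errors in $L^2$ and relative to $\|\m\|$, which equals $1$ for a magnetization of unit length.

We show that the Tucker rank does stay bounded. Rank $\mathcal O(r/\epsilon^2)$ suffices for the continuous field and for its cell averages on any tensor grid (Theorem~\ref{thm_free}). It also suffices for the collocation scheme of \cite{source} on uniform grids (Cor.~\ref{cor_coll}). For cell averages on the uniform grid, small $\epsilon$ and $r,1/\epsilon\le n^{1/20}$, the worst-case rank is, up to absolute constants,
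\begin{align}\label{law}
r\,\log n\;\log\Big(1+\frac1{\epsilon^2\log n}\Big),
\end{align}
see Cor.~\ref{cor_law}. Thus logarithmic growth does occur while $\log n\le\epsilon^{-2}$, and afterwards the rank saturates at order $r/\epsilon^2$. For rank-one data we find the sharp asymptotic constants (Theorem~\ref{thm_const}). These low-rank approximations are adapted to $\m$, and necessarily so. A single sum of Kronecker products that serves all rank-one inputs at a fixed accuracy $\epsilon\le1/4$ needs an unbounded number of terms as $n\to\infty$, although a power of $\log\log n$ is enough (Theorem~\ref{thm_op}).

The mesh-independent upper bound rests on a form of Matsaev's weak type theorem for triangular truncation \cite{GK}, see also \cite{davies}. We include a short proof with an explicit constant. The operator bounds adapt arguments for the entrywise approximate rank of matrices, in particular of the triangular matrix \cite{ALSV,KP}. For related uses of randomization see \cite{budz}, and for Kronecker approximation in the spectral norm see \cite{DUC}.

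Sec.~\ref{formats} recalls the tensor formats. Sec.~\ref{tucker} treats the Tucker ranks, and Sec.~\ref{const} the sharp constants. Sec.~\ref{kron} deals with canonical tensors of higher rank and with the operator. Two Fourier estimates are proved in the appendix.

\section{Tensor formats}\label{formats}
We use the formats for real functions of three variables that are square integrable with respect to a product measure, cf.\ \cite{hackbusch}. The letters $c,C$ denote positive absolute constants which may change from line to line, and $\chi_I$ is the indicator function of $I$.

\subsection{Canonical tensors}
A function has \emph{canonical rank} at most $R$ if it is a sum of $R$ products $f_1\otimes f_2\otimes f_3$. We write $\kappa_R(u)$ for the distance from $u$ to this set. The set is not closed, and its limit points are admissible in upper bounds for $\kappa_R$. If $v(s)$ has rank at most one for all $s$, then
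\begin{align}\label{maurey}
\kappa_R\Big(\int v(s)\dd s\Big)\le\frac{S}{\sqrt R},\qquad S=\int\|v(s)\|\dd s.
\end{align}
This is Maurey's argument \cite{pisier}: draw $s$ with density $\|v(s)\|/S$, average $R$ independent copies of $Sv(s)/\|v(s)\|$, and compute the variance.

\subsection{Tucker tensors and singular values}
The \emph{unfolding} $u_{(j)}$ is the Hilbert--Schmidt operator with kernel $u$, row variable $x_j$, and the other two variables as column variable. The \emph{Tucker rank} of $u$ is the largest rank of its three unfoldings. Let $\tau_R(u)$ be the distance from $u$ to the functions of Tucker rank at most $R$. For vector fields we set $\tau_R(\h)^2=\sum_p\tau_R(h_p)^2$, and likewise for $\kappa_R$.

Let $s_1(A)\ge s_2(A)\ge\dots$ be the singular values of $A$. We write $\|A\|_*$ for their sum, $\|A\|_F$ for their $\ell^2$ norm, and $d_R(A)=(\sum_{k>R}s_k(A)^2)^{1/2}$ for the Frobenius distance to rank $R$. The higher order SVD \cite{hackbusch} gives
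\begin{align}\label{hosvd}
\max_jd_R(u_{(j)})\le\tau_R(u)\le\Big(\sum_{j=1}^3d_R(u_{(j)})^2\Big)^{1/2},
\end{align}
and clearly $\tau_R\le\kappa_R$. A nonnegative decreasing sequence $(\gamma_k)$ with sum $S$ satisfies
\begin{align}\label{tail}
\sum_{k>R}\gamma_k^2\le\gamma_R(S-R\gamma_R)\le\frac{S^2}{4R}.
\end{align}
We also use $\|A\|_*\le\sqrt{\operatorname{rank}A}\,\|A\|_F$ and $s_{k+l-1}(A+B)\le s_k(A)+s_l(B)$. A tensor product of three contractions does not increase $\kappa_R$, $\tau_R$ or the singular values of the unfoldings. The Fourier transform preserves these singular values.

\section{Tucker ranks of the stray field}\label{tucker}
\subsection{Notation}
For a tensor grid on $\Omega$, let $\Pi$ be the orthogonal projection onto the functions that are constant on each cell and vanish outside $\Omega$. It is a tensor product of three projections, and $\Pi\h$ is the usual cell-averaged field \cite{newell}. For the uniform grid with $n\ge2$ cells per direction we denote the projection by $\Pi_n$ and its range by $V_n$. The $L^2$ norm on $V_n$ is a multiple of the Frobenius norm.

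\subsection{A mesh-independent bound}
\begin{lem}\label{lem_weak}
Let $A\in L^2(X\times X')$ be a complex kernel of finite rank, and let $a:X\to(0,\infty)$ and $b:X'\to(0,\infty)$ be measurable. If $\psi$ is one of the functions
\begin{align}\label{three}
\frac a{a+b},\qquad\frac b{a+b},\qquad\frac{\sqrt{ab}}{a+b},
\end{align}
then the pointwise product satisfies $s_k(\psi A)\le\frac{5}{2k}\|A\|_*$ for all $k\ge1$.
\end{lem}
\begin{proof}
First let $D$ be a positive definite and $P$ a positive semidefinite matrix. The solution $S=\int_0^\infty e^{-tD}Pe^{-tD}\dd t$ of $DS+SD=P$ is positive semidefinite. The matrix $Z=DS$ satisfies $Z+Z^*=P$ and is similar to $Y=D^{1/2}SD^{1/2}\ge0$. Hence $\tr Y=\frac12\tr P$, and for $t>0$
\[
\prod_k\big(1+t^2s_k(Z)^2\big)\le\det(I+tP+t^2Z^*Z)=|\det(I+tZ)|^2=\det(I+tY)^2\le e^{t\tr P}.
\]
If $s_k(Z)>0$, the left side is at least $5^k$ for $t=2/s_k(Z)$. Since $2/\log5<5/4$, we get $s_k(Z)\le\frac5{4k}\tr P$. Moreover $s_k(Y)\le\frac1{2k}\tr P$.

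Now take a singular value decomposition $A=\sum_ls_lv_lw_l^*$. On $L^2(X)\oplus L^2(X')$ let $D$ be multiplication by $a\oplus b$, and let $P=\sum_ls_l(v_l\oplus w_l)(v_l\oplus w_l)^*$. Then $\tr P=2\|A\|_*$. If $a$ and $b$ take finitely many values, the range of $P$ lies in a finite-dimensional $D$-invariant subspace, so the first part applies. The upper right block of $S$ is $A/(a+b)$. Therefore the upper right blocks of $Z$, $Z^*$ and $Y$ are the three kernels $\psi A$, and the claim follows. General $a,b$ are pointwise limits of such functions, and the kernels $\psi A$ converge in $L^2$ by dominated convergence.
\end{proof}

\begin{thm}\label{thm_free}
Let the components of $\m\in L^2(\Omega)^3$ have Tucker rank at most $r$. Then for all $p,j$ and $k,R\ge1$
\[
s_k\big((h_p)_{(j)}\big)\le\frac{13\sqrt r}{k}\,\|\m\|,\qquad\tau_R(\h)\le39\sqrt{\frac rR}\,\|\m\|.
\]
The same bounds hold for $\Pi\h$ on every tensor grid.
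\end{thm}
\begin{proof}
Fix $j$ and put $a=\xi_j^2$, $b=|\xi|^2-\xi_j^2$. For $p,q\ne j$ we have
\begin{align}\label{split}
\sigma_{jj}=\frac a{a+b},\qquad\sigma_{jq}=\sgn(\xi_j)\,\frac{\sqrt{ab}}{a+b}\,\frac{\xi_q}{\sqrt b},\qquad\sigma_{pq}=\frac b{a+b}\,\frac{\xi_p\xi_q}{b}.
\end{align}
The factors other than \eqref{three} have modulus at most $1$ and depend only on the row or only on the column variable. They do not increase singular values. Lemma~\ref{lem_weak} thus gives $s_k((N_{pq}m_q)_{(j)})\le\frac5{2k}\sqrt r\,\|m_q\|$ for all $p,q$. We add the three terms in \eqref{field}, each with index $\lceil k/3\rceil$, and use $\frac{15}2\sqrt3<13$. This is the first bound. The second follows from \eqref{hosvd} and $\sum_{k>R}k^{-2}\le1/R$, as there are nine pairs $(p,j)$. Finally, $\Pi$ is a tensor product of contractions.
\end{proof}

\subsection{The worst case on a uniform grid}
Let $\mathcal E(n,r,R)$ be the supremum of $\tau_R(\Pi_n\h)/\|\m\|$ over all nonzero $\m\in V_n^3$ whose components have Tucker rank at most $r$.

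\begin{thm}\label{thm_grid}
For $n\ge2$ and $R\ge r\ge1$,
\[
c\sqrt{\frac rR}\exp\Big(-\frac{CR}{r\log n}\Big)-\frac{CR^2}{n^{1/6}}\ \le\ \mathcal E(n,r,R)\ \le\ C\sqrt{\frac rR}\exp\Big(-\frac{cR}{r\log n}\Big)+\frac Cn .
\]
The lower bound remains true if we admit only magnetizations with $|\m|=1$ on $\Omega$ and with components of canonical rank at most $r$.
\end{thm}
\begin{proof}
\emph{Upper bound.} Let $u\in V_n$ have norm $1$ and Tucker rank at most $r$. Take $a,b$ as in \eqref{split} and put $v=\log(a/b)$ and $\nu=11\log n$. By Lemma~\ref{lem_fourier}(a), the part of $\widehat u$ on which $|v|>\nu$ has norm at most $C/n$. With $\ell(v)=1/(1+e^{-v})$, the functions \eqref{three} are $\ell(v)$, $\ell(-v)$ and $\frac12\sech(v/2)$. By symmetry it suffices to treat the first and the third. We set
\[
g(v)=\ell(v)-\ell(v-2\nu)\qquad\text{or}\qquad g(v)=\tfrac12\sech(v/2),
\]
respectively, and periodize:
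\[
G(v)=\sum_{l\in\mathbb Z}g(v+4\nu l)=\sum_{k\in\mathbb Z}\gamma_ke^{i\pi kv/(2\nu)}.
\]
Then $|G|\le C$ on $\R$ and $|G-\psi|\le Ce^{-\nu}$ on $[-\nu,\nu]$. Hence $\|(G-\psi)\widehat u\|\le C/n$.

The modulus of $\int g(v)e^{-i\omega v}\dd v$ is at most $2\pi/|\sinh\pi\omega|$ in the first case and equals $\pi\sech\pi\omega$ in the second. So $|\gamma_k|\le C\nu^{-1}e^{-|k|/\nu}$ for $|k|\ge\nu$, and $\sum_{|k|>K}|\gamma_k|\le Ce^{-K/\nu}$ for integers $K\ge\nu$. Multiplication by $e^{i\omega v}=a^{i\omega}b^{-i\omega}$ preserves the singular values of $\widehat u_{(j)}$. Thus the terms of $G\widehat u$ with $|k|\le K$ have total rank at most $(2K+1)r$, and the others have total nuclear norm at most $C\sqrt r\,e^{-K/\nu}$. We truncate the latter sum to rank $Kr$ by \eqref{tail} and obtain
\[
d_{4Kr}\big((N_{pq}u)_{(j)}\big)\le CK^{-1/2}e^{-K/\nu}+C/n .
\]
If $R\ge12r(\nu+1)$, the claim follows with $K=\lfloor R/(12r)\rfloor$ from \eqref{field} and \eqref{hosvd}. Otherwise it follows from Theorem~\ref{thm_free}.

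\emph{Lower bound.} After decreasing $r$ by a factor less than $2$, we may assume that it is a power of two. Let $W$ be an $r\times r$ Hadamard matrix, so that $W_{st}=\pm1$ and $WW^T=rI$. Put $L=\lceil2R/r\rceil$ and $M=rL$. Then $2R\le M\le3R$. We may assume $n^{1/3}\ge2M$, since otherwise the asserted bound is negative for suitable constants. Define
\[
\delta=\frac{\log n}{3L},\qquad a_i=n^{1/3}e^{i\delta}\in[n^{1/3},n^{2/3}],\qquad i=1,\dots,L.
\]
Split $[0,1)$ into $M$ half-open intervals $I_{s,i}$ of equal length, where $1\le s\le r$ and $1\le i\le L$. On the box $I_{s,i}\times I_{t,j}\times(0,1)$ set
\begin{align*}
\m&=\big(W_{st}\cos(a_ix_1)\cos(a_jx_2),\ \ \sin(a_ix_1),\ \ \cos(a_ix_1)\sin(a_jx_2)\big),\\
H&=W_{st}\,\Gamma_{ij}\sin(a_ix_1)\sin(a_jx_2),\qquad\Gamma_{ij}=\frac{a_ia_j}{a_i^2+a_j^2}=\tfrac12\sech\big(\delta(i-j)\big),
\end{align*}
and extend both by zero. Then $|\m|=1$ on $\Omega$, and the components have canonical ranks at most $r$, $1$ and $1$. The grid function $\m^n\in V_n^3$ obtained by sampling at the cell midpoints has the same properties.

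We expand $\m$ on each of the $M^2$ boxes into plane waves and apply Lemma~\ref{lem_fourier}(b). The symbol $\sigma_{22}$ vanishes at the wave vectors $(\pm a_i,0,0)$ of $m_2$. The symbol $\sigma_{23}$ vanishes at the wave vectors $(\pm a_i,\pm a_j,0)$ of $m_3$. The waves of $m_1$, multiplied by $-\sigma_{21}$, sum to $H$. Therefore $\|h_2-H\|\le CM^2n^{-1/6}$.

The cells cut by an interface between boxes have total volume at most $2M/n$. On any other cell, $\m$ and $H$ vary by at most $Cn^{-1/3}$. Hence $\|\m-\m^n\|+\|H-\Pi_nH\|\le Cn^{-1/3}+C\sqrt{M/n}$. Since $\m\mapsto\h$ is a contraction, the field $\h^n$ of $\m^n$ satisfies
\begin{align}\label{close}
\|\Pi_nh_2^n-H\|\le CR^2n^{-1/6}.
\end{align}

The functions $\chi_{I_{s,i}}\sin(a_ix)$ are orthogonal, with squared norms at least $\frac1{2M}-\frac1{2a_i}\ge\frac1{4M}$. The coefficient matrix of $H_{(1)}$ in this system is $W\otimes\Gamma$, so
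$s_M(H_{(1)})\ge\sqrt r\,\lambda_{\min}(\Gamma)/(4M)$.
The eigenvalues of the Toeplitz matrix $\Gamma$ are at least the minimum of its even symbol. By Poisson summation, the symbol at $\theta\in[0,\pi]$ is
\[
\frac\pi{2\delta}\sum_{l\in\mathbb Z}\sech\frac{\pi(\theta+2\pi l)}{2\delta}\ \ge\ \frac1{2\pi}\int_{\pi^2/(2\delta)}^\infty\sech x\dd x\ \ge\ \frac1{2\pi}e^{-15L/\log n},
\]
where we compared the terms with $l\ge0$ to an integral. As $M-R\ge M/2$, it follows that
\[
d_R(H_{(1)})\ge\sqrt{M/2}\;s_M(H_{(1)})\ge cL^{-1/2}e^{-15L/\log n}.
\]
Together with $L\le3R/r$, \eqref{hosvd} and \eqref{close}, this proves the lower bound.
\end{proof}

Letting $n\to\infty$ shows that the order $\sqrt{r/R}$ in Theorem~\ref{thm_free} is optimal for all $R\ge r$.

\begin{cor}\label{cor_law}
There is an absolute constant $\epsilon_0>0$ with the following property. If $0<\epsilon\le\epsilon_0$ and $\max\{r,1/\epsilon\}\le n^{1/20}$, then the least $R$ with $\mathcal E(n,r,R)\le\epsilon$ lies between $c$ and $C$ times the quantity \eqref{law}.
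\end{cor}
\begin{proof}
Put $x=R/(r\log n)$ and $y=1/(\epsilon^2\log n)$. The square of each leading term in Theorem~\ref{thm_grid} is a constant times $\epsilon^2y/(xe^{\gamma x})$, with a constant $\gamma>0$. We have
\[
(e^{\gamma x}-1)/\gamma\le xe^{\gamma x}\le e^{(\gamma+1)x}-1.
\]
So the upper leading term is at most $\epsilon/2$ for $x\ge C\log(1+y)$, and the lower one is at least $2\epsilon$ for $x\le c\log(1+y)$.

The assumptions imply $n\ge\epsilon_0^{-20}$, and $\log n\,\log(1+y)\ge\frac12\min\{\log n,\epsilon^{-2}\}$. For small $\epsilon_0$, both threshold values of $R$ therefore exceed $2r$, and rounding them affects only the constants. Both are at most $Cr\log^2n$. At these values the additive terms in Theorem~\ref{thm_grid} are at most $Cn^{-1/15}\log^4n\le\epsilon/2$. The claim follows because $\mathcal E$ is nonincreasing in $R$.
\end{proof}

\subsection{The collocation scheme}
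In \cite{source} the potential of $\m\in V_n^3$ is evaluated at the cell midpoints $x_{\boldsymbol i}$ and then differentiated numerically. Let $\h^c\in V_n^3$ have the values $h^c_p(x_{\boldsymbol i})=-n\big(\phi(x_{\boldsymbol i}+e_p/n)-\phi(x_{\boldsymbol i})\big)$. Central and one-sided second order differences arise from $h_p^c$ by applying a matrix of norm at most $C$ in the $p$-th variable. The next bound therefore covers them too.

\begin{cor}\label{cor_coll}
If the components of $\m\in V_n^3$ have Tucker rank at most $r$, then $\tau_R(\h^c)\le C\sqrt{r/R}\,\|\m\|$ for all $R\ge1$.
\end{cor}
\begin{proof}
Let $\varphi_q$ be the potential of the centered unit cube with magnetization $e_q$. It is continuous, and $|\nabla^2\varphi_q(x)|\le C|x|^{-4}$ for $|x|\ge2$. By scaling, the contribution of $m_q$ to $h^c_p-\Pi_nh_p$ is a discrete convolution, restricted to $\Omega$, with the stencil
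\[
w(k)=\int_{k+[-1/2,1/2]^3}\partial_p\varphi_q\dd x-\big(\varphi_q(k+e_p)-\varphi_q(k)\big),\qquad k\in\mathbb Z^3,
\]
which does not depend on $n$. For large $k$ both terms are means of $\partial_p\varphi_q$ near $k$. Hence $|w(k)|\le C(1+|k|)^{-4}$. The part of the stencil with $|k|_\infty\le K$ multiplies Tucker ranks by at most $2K+1$, and the rest has $\ell^1$ norm at most $C/K$. If $R\ge18r$, take $K=\lfloor R/(18r)\rfloor$ and approximate $\Pi_n\h$ with rank $\lfloor R/2\rfloor$ by Theorem~\ref{thm_free}. Otherwise use $\|\h^c\|\le C\|\m\|$.
\end{proof}

\section{Sharp constants for rank-one data}\label{const}
For a rank-one function, the Gaussian transform underlying \cite{exl12,source} turns $N_{11}u$ into the indicator function of the set $\{t_1<t_2,\ t_1<t_3\}$, with a product measure that depends on $u$. We therefore need an approximation of the triangular kernel that is uniform in the measures.

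\subsection{Separable approximation of the triangular kernel}
\begin{lem}\label{lem_tri}
Let $\mu,\nu$ be finite measures without atoms on an interval $J$, and let $q\ge1$ be an integer. There is a bounded real kernel $\widetilde v$ of rank at most $2q+1$ with
\[
\|\chi_{\{t<t'\}}-\widetilde v\|^2_{L^2(\mu\times\nu)}\le\frac{\mu(J)\,\nu(J)}{2\pi^2q}.
\]
\end{lem}
\begin{proof}
We may assume that both measures have mass $1$. The distribution function of $(\mu+\nu)/2$ maps them to measures on $[0,1]$ with densities $1+w$ and $1-w$, where $|w|\le1$ and $\int w=0$. It preserves the strict order of almost every pair. So it suffices to treat these two measures. Put
\[
\widetilde v(t,t')=\frac12+\frac2\pi\sum_{k=1}^q\frac{\sin\big((2k-1)\pi(t'-t)\big)}{2k-1}.
\]
The error is $e(t'-t)$, where $e(x)=\sum_{j\in S}e^{i\pi jx}/(i\pi j)$ and $S$ is the set of odd integers with $|j|>2q$. The function $e^2$ is bounded, even and $1$-periodic. With $S_l=\{j\in S:j-2l\in S\}$, its Fourier coefficients are
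\[
\gamma_l=\frac1{\pi^2}\sum_{j\in S_l}\frac1{j(j-2l)}.
\]
We claim that they are nonnegative. For $l>0$ we use partial fractions and the symmetry $j\mapsto2l-j$ of $S_l$. With symmetric summation, for which $\sum_{j\in S}1/j=0$, this gives
\[
\gamma_l=-\frac1{\pi^2l}\sum_{j\in S_l}\frac1j=\frac1{\pi^2l}\sum_{j\in S\setminus S_l}\frac1j.
\]
Every $j\in S\setminus S_l$ satisfies $j>2l-2q>-2q$ and is therefore positive. This proves the claim. Denoting the Fourier coefficients of $w$ by $w_l$, we conclude
\[
\iint e(t'-t)^2\,(1+w(t))\,(1-w(t'))\dd t\dd t'=\gamma_0-\sum_l\gamma_l|w_l|^2\le\gamma_0=\frac2{\pi^2}\sum_{k>q}\frac1{(2k-1)^2}\le\frac1{2\pi^2q}.\qedhere
\]
\end{proof}

\subsection{The asymptotic constants}
\begin{thm}\label{thm_const}
Let $u$ range over the rank-one functions in $L^2(\Omega)$ of norm $1$. Then
\[
\lim_{R\to\infty}\sqrt R\,\sup_u\kappa_R(N_{pq}u)=\lim_{R\to\infty}\sqrt R\,\sup_u\tau_R(N_{pq}u)=\begin{cases}1/\pi,&p=q,\\1/4,&p\ne q.\end{cases}
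\]
\end{thm}
\begin{proof}
By symmetry we consider $N_{11}$ and $N_{12}$. It suffices to bound $\tau_R$ from below and $\kappa_R$ from above.

\emph{Lower bounds.} Split $(0,1)$ into $L$ equal intervals $I_1,\dots,I_L$. Put $f_i=\sqrt2\chi_{I_i}\cos(\Lambda^ix)$, $g_i=\sqrt2\chi_{I_i}\sin(\Lambda^ix)$ and $u=\sum_{i,j}f_i\otimes f_j\otimes\chi_{(0,1)}$. Let $\Lambda\to\infty$. Then $\|u\|\to1$, and $\|f_i\|^2$ and $\|g_i\|^2$ tend to $1/L$. Lemma~\ref{lem_fourier}(b) gives, in $L^2$,
\[
N_{11}u=\sum_{i,j}T_{ij}\,f_i\otimes f_j\otimes\chi_{(0,1)}+o(1),\qquad N_{12}u=-\frac12\sum_ig_i\otimes g_i\otimes\chi_{(0,1)}+o(1),
\]
where
\begin{align}\label{tri}
T_{ij}=1\ \ (i>j),\qquad T_{ii}=\tfrac12,\qquad T_{ij}=0\ \ (i<j).
\end{align}
With $L=2R$ we get $d_R((N_{12}u)_{(1)})^2\to R/(2L)^2=1/(16R)$. Likewise $d_R((N_{11}u)_{(1)})\to d_R(T/L)$ for each $L$. The singular values of $T/L$ are those of the step kernel with value $T_{ij}$ on $I_i\times I_j$. As $L\to\infty$, this kernel converges in $L^2$ to the kernel of the Volterra operator, whose singular values are $1/(\pi(k-\frac12))$. Hence
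\[
\sup_u\tau_R(N_{11}u)^2\ge\sum_{k>R}\frac1{\pi^2(k-\frac12)^2}\ge\frac1{\pi^2(R+\frac12)},\qquad\sup_u\tau_R(N_{12}u)^2\ge\frac1{16R}.
\]

\emph{Upper bound for $N_{11}$.} From now on let $u=f_1\otimes f_2\otimes f_3$ be arbitrary with $\|f_j\|=1$. Let $\mu_j$ be the probability measure on $(0,\infty)$ with density $\int\xi^2e^{-t\xi^2}|\widehat f_j(\xi)|^2\dd\xi$. Define $A_j:L^2(\mu_j)\to L^2(\R)$ by
\[
\widehat{A_jg}(\xi)=\widehat f_j(\xi)\int_0^\infty g(t)\,\xi^2e^{-t\xi^2}\dd t.
\]
This map preserves real functions and is a contraction by Jensen's inequality. Let $F$ be the indicator of $\{t_1<t_2,\ t_1<t_3\}$. Since $\sigma_{11}=\int_0^\infty\xi_1^2e^{-t|\xi|^2}\dd t$, we have $N_{11}u=(A_1\otimes A_2\otimes A_3)F$. It remains to approximate $F$ in $L^2(\mu_1\times\mu_2\times\mu_3)$.

Split $(0,\infty)$ into $K$ intervals $J_b$ with $\sum_j\mu_j(J_b)=3/K$. Let $g_b$ be the indicator of the set to the right of $J_b$, and $v_b$ the indicator of $\{(t,t')\in J_b^2:t<t'\}$. For $t_1\in J_b$,
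\begin{align}\label{blocks}
F=g_b(t_2)g_b(t_3)+v_b(t_1,t_2)g_b(t_3)+g_b(t_2)v_b(t_1,t_3)+v_b(t_1,t_2)v_b(t_1,t_3).
\end{align}
We drop the last term. Summed over $b$, its squared norm is at most $\sum_b\prod_j\mu_j(J_b)\le K^{-2}$. On $J_b$ consider the measure
\[
\nu_b=\Big(\int g_b\dd\mu_3\Big)\mu_2+\Big(\int g_b\dd\mu_2\Big)\mu_3,\qquad\text{and put}\quad w_b=\big(\mu_1(J_b)\,\nu_b(J_b)\big)^{1/2}.
\]
The number $\nu_b(J_b)$ is at most the $\mu_2\times\mu_3$ measure of $\{\min(t_2,t_3)\in J_b\}$. Hence $\sum_bw_b\le1$ by the Cauchy--Schwarz inequality.

Let $R'=R-4K>0$ and $q_b=\lceil w_bR'/2\rceil$. In the two middle terms of \eqref{blocks} we replace $v_b$ by the kernel $\sum_ke_k\otimes e_k'$ of rank at most $2q_b+1$ that Lemma~\ref{lem_tri} provides for $\mu_1$ and $\nu_b$ on $J_b$. We extend it by zero, and we take the zero kernel if $w_b=0$. All errors made so far have disjoint supports. Their squared norms sum to at most
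\[
K^{-2}+\sum_{b:\,w_b>0}\frac{w_b^2}{2\pi^2q_b}\le K^{-2}+\frac1{\pi^2R'}.
\]
As in Strassen's border rank construction \cite{strassen}, the approximation on the $b$-th block is the limit for $\eta\to0$ of
\[
\frac1\eta\sum_ke_k\otimes(g_b+\eta e_k')\otimes(g_b+\eta e_k')+\Big(\chi_{J_b}-\frac1\eta\sum_ke_k\Big)\otimes g_b\otimes g_b.
\]
This has at most $2q_b+2\le w_bR'+4$ terms, so there are at most $R$ terms in total. With $K=\lceil R^{2/3}\rceil$ we obtain $\kappa_R(N_{11}u)^2\le(1+CR^{-1/3})/(\pi^2R)$ for large $R$.

\emph{Upper bound for $N_{12}$.} With $t=e^s$ and the one-dimensional heat semigroup, put $\alpha_j(s)=\sqrt t\,\partial e^{t\partial^2}f_j$ and $\beta(s)=e^{t\partial^2}f_3$. Taking Fourier transforms shows
\[
-N_{12}u=\int_\R\alpha_1\otimes\alpha_2\otimes\beta\dd s,\qquad\int_\R\|\alpha_j\|^2\dd s=\frac12,\qquad\|\beta\|\le1.
\]
The function $\langle\beta(s),f_3\rangle$ decreases continuously from $1$ to $0$. Also $\|\beta(s)-\beta(s')\|^2\le\langle\beta(s)-\beta(s'),f_3\rangle$ for $s<s'$, because the corresponding multiplier takes values in $[0,1]$. So we can split $\R$ into $K\ge2$ intervals $J_b$ on which $\|\beta(s)-\beta_b\|\le K^{-1/2}$, where $\beta_b$ is one value of $\beta$ on $J_b$. Let $P_b$ be the Fourier projection onto $\{\xi:-\log\xi^2\in J_b\}$, and let $Y_b=\alpha_1\otimes\alpha_2-P_b\alpha_1\otimes P_b\alpha_2$. Then $-N_{12}u=X_1+X_2+X_3$ with
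\begin{gather*}
X_1=\sum_b\Big(\int_{J_b}P_b\alpha_1\otimes P_b\alpha_2\dd s\Big)\otimes\beta_b,\qquad
X_2=\sum_b\int_{J_b}\alpha_1\otimes\alpha_2\otimes(\beta-\beta_b)\dd s,\\
X_3=\sum_b\Big(\int_{J_b}Y_b\dd s\Big)\otimes\beta_b.
\end{gather*}
The $P_b$ are mutually orthogonal, and the nuclear norms of the integrals in $X_1$ sum to at most $1/2$. Their singular value decompositions write $X_1$ as an orthogonal sum of rank-one terms whose norms sum to at most $1/2$. By \eqref{tail} and \eqref{maurey},
\[
\kappa_{R_1}(X_1)\le\frac1{4\sqrt{R_1}},\qquad\kappa_{R_2}(X_2)\le\frac1{2\sqrt{KR_2}}.
\]
The multipliers defining $\alpha_j(s)$ and its $s$-derivative are bounded by $C\exp(-|s+\log\xi^2|/2)$. Thus $\|Y_b(s)\|+\|Y_b'(s)\|\le Ce^{-\rho(s)/2}$ on $J_b$, where $\rho(s)$ is the distance to $\R\setminus J_b$. For $0<\eta<1/2$, discard the part of $J_b$ with $\rho>2\log(1/\eta)$, and use a Riemann sum with steps at most $\eta$ on the rest. The error is at most $C\eta$ for each $b$. Therefore $\kappa_{R_3}(X_3)\le CK\eta$ for some $R_3\le CK\eta^{-1}\log(1/\eta)$.

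Choose $K=\lceil R^{1/8}\rceil$, $\eta=R^{-3/4}$, $R_2=\lceil R^{15/16}\rceil$ and $R_1=R-R_2-R_3$. Then $R_1/R\to1$, and the errors for $X_2$ and $X_3$ are $\mathcal O(R^{-17/32})$, uniformly in $u$.
\end{proof}

\section{Canonical ranks and Kronecker product approximation}\label{kron}
We now approximate the symbols $\sigma_{pq}$ by averages of random products.

\begin{lem}\label{lem_random}
Let $\mu_1,\mu_2,\mu_3$ be probability measures on $\R\setminus\{0\}$ and let $L\ge2$ be an integer. For each $p,q$ there is a random function $Z=z_1\otimes z_2\otimes z_3$ with bounded complex factors such that
\[
\sup|Z|\le C\log^2L,\qquad\|\sigma_{pq}-\E Z\|^2_{L^2(\mu_1\times\mu_2\times\mu_3)}\le2/L.
\]
\end{lem}
\begin{proof}
Given $\xi$, let $t_1,t_2,t_3$ be independent exponential variables with rates $\xi_j^2$. Then $\sigma_{11}(\xi)=\mathbb P(t_1<t_2,\,t_1<t_3)$. Split $(0,\infty)$ into $L$ consecutive intervals that are equally likely for $t_1$ when $\xi_1$ is drawn from $\mu_1$. Let $\iota_j$ be the index of the interval containing $t_j$, and put $\widetilde\sigma_{11}(\xi)=\mathbb P(\iota_1<\iota_2,\,\iota_1<\iota_3)$. The difference $\sigma_{11}-\widetilde\sigma_{11}$ lies in $[0,1]$ and is at most $\mathbb P(\iota_1=\iota_2)+\mathbb P(\iota_1=\iota_3)$. Its integral, and hence its squared norm, is at most $2/L$.

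The discrete Fourier transform of length $2L$ gives $\chi_{\{d>0\}}=\sum_k\gamma_k\zeta^{kd}$ for integers $-L<d\le L$, with $\zeta=e^{i\pi/L}$ and $\sum_k|\gamma_k|\le C\log L$. Hence
\[
\widetilde\sigma_{11}=\sum_{k,l}\gamma_k\gamma_l\;\E\big[\zeta^{-(k+l)\iota_1}\big]\,\E\big[\zeta^{k\iota_2}\big]\,\E\big[\zeta^{l\iota_3}\big].
\]
The $j$-th expectation depends only on $\xi_j$ and has modulus at most $1$. We obtain $Z$ by drawing $(k,l)$ with probability proportional to $|\gamma_k\gamma_l|$ and dividing the corresponding term by this probability. The other diagonal entries follow by symmetry. For an off-diagonal entry we use
\[
\sigma_{12}=(1-\sigma_{33})\,\frac{\sgn\xi_1\,\sgn\xi_2}{2}\int_\R|\xi_1|^{i\omega}|\xi_2|^{-i\omega}\,\frac{\sech(\pi\omega/2)}2\dd\omega .
\]
Replace $\sigma_{33}$ by $\widetilde\sigma_{33}$, sample a term of $1-\widetilde\sigma_{33}$ as before, and draw $\omega$ independently from the probability density $\frac12\sech(\pi\omega/2)$.
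\end{proof}

\subsection{Magnetization in the canonical format}
\begin{thm}\label{thm_cp}
Let the components of $\m\in L^2(\Omega)^3$ have canonical rank at most $r$, and let $0<\epsilon<1$. If $R\ge Cr\epsilon^{-2}\log^4(2r/\epsilon)$, then $\kappa_R(\h)\le\epsilon\|\m\|$. The same holds for $\Pi\h$ on every tensor grid.
\end{thm}
\begin{proof}
It suffices to treat one function $N_{pq}u$, where $u$ has norm $1$ and canonical rank at most $r$. We have $u\in U_1\otimes U_2\otimes U_3$ with $\dim U_j\le r$. Choose orthonormal bases $(e_{jk})_k$ of $U_j$, and let $\mu_j$ have the density $\sum_k|\widehat e_{jk}|^2/\dim U_j$. By the Cauchy--Schwarz inequality, $|\widehat u|^2\dd\xi\le r^3\dd\mu_1\dd\mu_2\dd\mu_3$. Lemma~\ref{lem_random} with $L=\lceil8r^3/\epsilon^2\rceil$ gives $\|(\sigma_{pq}-\E Z)\widehat u\|\le\epsilon/2$.

The mean $Z_K$ of $K$ independent copies of $Z$ satisfies $\E\|(Z_K-\E Z)\widehat u\|^2\le CK^{-1}\log^4L$. For $K=\lceil C\epsilon^{-2}\log^4L\rceil$, some realization therefore has $\|(\sigma_{pq}-Z_K)\widehat u\|\le\epsilon$. The inverse transform of $Z_K\widehat u$ is a sum of $Kr$ complex products, and its real part is a sum of $4Kr$ real products.
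\end{proof}
No assumption on the conditioning of the given representation is needed. By Theorem~\ref{thm_grid}, the bound is optimal for small $\epsilon$ up to the logarithmic factor.

\subsection{Separation rank of the demagnetizing tensor}
We regard $\Pi_nN_{pq}|_{V_n}$ as an $n^3\times n^3$ matrix. Let $\mathcal K_{pq}(n,\epsilon)$ be the least $K$ such that it is within $\epsilon$, in the spectral norm, of a matrix
\begin{align}\label{kronform}
B=\sum_{k=1}^KU_k^{(1)}\otimes U_k^{(2)}\otimes U_k^{(3)},\qquad U_k^{(j)}\in\R^{n\times n}.
\end{align}

\begin{thm}\label{thm_op}
For $0<\epsilon\le1/4$, $n\ge n_0(\epsilon)$ and all $p,q$,
\[
\mathcal K_{pq}(n,\epsilon)\le C\epsilon^{-2}(\log\log n)^5,\qquad\mathcal K_{pp}(n,\epsilon)\ge c\epsilon^{-2}(\log\log n)^2.
\]
The lower bound holds even if $\|\Pi_nN_{pp}u-Bu\|\le\epsilon\|u\|$ is required only for $u\in V_n$ of rank one.
\end{thm}
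\begin{proof}
\emph{Upper bound.} Let $\Xi$ consist of the numbers $\pm e^{k/\log n}$, $k\in\mathbb Z$, with modulus in $[n^{-2},n^3]$. It has $M\le C\log^2n$ elements. Apply Lemma~\ref{lem_random} to the uniform measure on $\Xi$ with $L=\lceil M^3\log^2n\rceil$. Then $|\sigma_{pq}-\E Z|\le2/\log n$ at every point of $\Xi^3$. By Hoeffding's inequality and a union bound, some mean $Z_K$ of
\[
K\le C\epsilon^{-2}\log^4L\,\log M\le C\epsilon^{-2}(\log\log n)^5
\]
copies of $Z$ satisfies $|Z_K-\E Z|\le\epsilon/2$ on $\Xi^3$. Define a multiplier on $\R^3$ by rounding each coordinate to the nearest point of $\Xi$ and evaluating $Z_K$ there. It is a sum of $K$ products and is bounded by $2$ for large $n$. On the set $\Sigma_n$ of Lemma~\ref{lem_fourier}(a) it differs from $\sigma_{pq}$ by at most $\epsilon/2+C/\log n$. By that lemma, the corresponding operator differs from $N_{pq}$ on $V_n$ by at most $\epsilon/2+C/\log n+C/n\le\epsilon$. Applying $\Pi_n$ and taking the real part gives the form \eqref{kronform} with $4K$ terms.

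\emph{Lower bound.} Let $p=1$, $L=\lfloor\sqrt{\log n}\rfloor$ and $a_i=n^{1/3+i/(3L)}$ for $i=1,\dots,L$. Let $f_i$ be the cell average of $\sqrt2\cos(a_ix)$ on $(0,1)$, and put $u_{ij}=f_i\otimes f_j\otimes\chi_{(0,1)}$. Averaging changes the cosines by $\mathcal O(n^{-1/3})$, and $a_{i+1}/a_i\to\infty$ as $n\to\infty$. With Lemma~\ref{lem_fourier}(b) and the matrix $T$ from \eqref{tri} we get
\[
\|u_{ij}\|=1+o(1),\qquad\langle N_{11}u_{ij},u_{ij}\rangle=\frac{a_i^2}{a_i^2+a_j^2}+o(1)=T_{ij}+o(1),
\]
uniformly in $i,j$. Suppose that $B$ has $K$ terms and is accurate on rank-one inputs. Then the matrix $Y_{ij}=\langle Bu_{ij},u_{ij}\rangle$ has rank at most $K$, and $|Y_{ij}-T_{ij}|\le3\epsilon/2$ for large $n$. In particular, $Y_{ij}-Y_{ji}\ge1/4$ for $i>j$. By Hilbert's inequality, the matrix with entries $1/(i-j)$ and zero diagonal has spectral norm at most $\pi$. Therefore
\[
\|Y\|_*\ge\frac1\pi\sum_{i>j}\frac{Y_{ij}-Y_{ji}}{i-j}\ge cL\log L.
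\]
Split the indices into $b=\lceil\epsilon^{-2}\rceil$ consecutive blocks of size at most $2L/b$, and let $T'$ be $T$ with its diagonal blocks set to zero. Then $T'$ has rank at most $b$, $\|T'\|_*\le\sqrt b\,L$, and $\|Y-T'\|_F\le(\frac32+\sqrt2)\epsilon L\le3\epsilon L$. It follows that
\[
c\log L\le\sqrt b+3\epsilon\sqrt{K+b}.
\]
For $n\ge n_0(\epsilon)$ this yields $K\ge c\epsilon^{-2}\log^2L$, as claimed.
\end{proof}

\begin{rmk}
Saturation in \eqref{law} requires $\log n$ to reach the order $\epsilon^{-2}$, and Theorem~\ref{thm_op} is likewise asymptotic. Neither result proposes a replacement for sinc quadrature at the tolerances and grid sizes used in \cite{source}. The lower bounds come from oscillating magnetizations and make no claim about a particular smooth state.
\end{rmk}

\section{Conclusion}
At accuracy $\epsilon\|\m\|$, the stray field raises the Tucker rank by a factor of order at most $\epsilon^{-2}$, regardless of smoothness and of the tensor grid used for cell averaging. This order is attained under the constraint $|\m|=1$, and in the range of Cor.~\ref{cor_law} formula \eqref{law} describes the transition from logarithmic growth to saturation. A fixed Kronecker product approximation cannot reproduce the saturation, so a step that depends on the magnetization, such as recompression, is needed. We have not determined whether a logarithmic factor is necessary in Theorem~\ref{thm_cp}, nor the exact power of $\log\log n$ in Theorem~\ref{thm_op}.

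\appendix
\section{Fourier estimates}
\begin{lem}\label{lem_fourier}
\begin{itemize}
\item[(a)] Let $\Sigma_n=\{\xi:n^{-2}\le|\xi_j|\le n^3,\ j=1,2,3\}$. Then $\|\widehat u\|_{L^2(\R^3\setminus\Sigma_n)}\le C\|u\|/n$ for $u\in V_n$.
\item[(b)] For an axis-parallel box $Q\subset\overline\Omega$ and $k\in\R^3\setminus\{0\}$,
\[
\big\|\big(N_{pq}-\sigma_{pq}(k)\big)\big(\chi_Qe^{ik\cdot x}\big)\big\|\le C|k|^{-1/2}.
\]
\end{itemize}
\end{lem}
\begin{proof}
Suppose that $\|u(\cdot+te_j)-u\|^2\le At$ for all $t>0$ and all $j$. The mean of $|e^{it\xi_j}-1|^2$ over $0<t<1/\Lambda$ is at least $c\min\{1,\xi_j^2/\Lambda^2\}$. Plancherel's theorem and summation over $j$ give
\begin{align}\label{besov}
\int\min\{1,|\xi|^2/\Lambda^2\}\,|\widehat u|^2\dd\xi\le CA/\Lambda .
\end{align}
For $u\in V_n$ we may take $A=4n\|u\|^2$. With $\Lambda=n^3$, this bounds the contribution of $|\xi|>n^3$ in (a). Since $u$ is supported in $\Omega$, the Cauchy--Schwarz inequality in $x_j$ gives $\int_{|\xi_j|<\eta}|\widehat u|^2\dd\xi\le\eta\|u\|^2/\pi$. With $\eta=n^{-2}$ this completes (a).

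For $u=\chi_Q$ we may take $A=2$. Since $|\sigma_{pq}(k+\xi)-\sigma_{pq}(k)|\le C\min\{1,|\xi|/|k|\}$, assertion (b) follows from \eqref{besov} with $\Lambda=|k|$.
\end{proof}

\end{document}
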